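# On the power of linear complexity tests for random number generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for random number generators (RNGs) can be compared by the exponential rate at which their p-values decay. For a stationary ergodic source of entropy $h$, the best rate is $1-h$. We show that the linear complexity tests of the NIST and TestU01 batteries lie at the opposite extreme. If $h>1/2$, the linear complexity profile has asymptotically the same distribution as for a fair coin, and almost surely the same statistics. The same holds, however small the entropy, whenever the past predicts with certainty fewer than one parity check per two bits. This includes every biased coin. The constant $1/2$ is sharp. For hidden Markov sources satisfying the condition, the convergence is exponential and the power of the tests tends to their significance level.

**Keywords:** randomness testing, random number generators, linear complexity, Shannon entropy, p-value, Ramanujan graphs.

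## I. Introduction

Generators intended for cryptography are checked by batteries of statistical tests [2], [3], and the merits of individual tests are known mostly from experiments. Ryabko [1] proposed to model the generator by a stationary ergodic source $\nu$ and to compare tests by the limit of $-\frac1n\log\pi(x_1\dots x_n)$, where $\pi$ is the p-value. He found that the best value is $1-h(\nu)$ and that tests based on universal codes attain it. See [4] for a further comparison of Markov and dictionary tests.

This leaves the question of where the tests in actual use stand. A test that counts short subwords can be analysed through the marginals of $\nu$. The linear complexity tests cannot, since they solve a linear system involving the whole sample. Their behaviour for a fair coin is classical [6], [7], and they quickly expose linear recurrences [5], [8]. We know of no published determination of their power against a noisy generator, even a biased coin.

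Here we determine it. We introduce a number $\sigma(\nu)\in[h(\nu),1]$, such that $1-\sigma(\nu)$ is the rate of parity checks that the past predicts with certainty. If $\sigma(\nu)>1/2$, the linear complexity profile is asymptotically that of a fair coin, both in distribution and along almost every sample. No mixing assumption is needed. At $\sigma(\nu)=1/2$ the conclusion can fail.

The main idea is to view the sample as a point of a homogeneous space over $\mathbb F_2((1/t))$. Appending bits and prepending bits give two commuting actions on this space. We show that appended bits cannot steer the point into a small set, and that averaging over prepended bits leaves a bias only on a small set.

The closest earlier results concern real numbers. Einsiedler, Fishman and Shapira [9] showed that continued fractions of typical points of positive-entropy $\times b$-invariant measures contain all patterns. For self-similar measures, pointwise equidistribution is due to Simmons and Weiss [10], and convergence in law to Khalil, Luethi and Weiss [11], [12] and, with an exponential rate in full generality on the line, to Bénard, He and Zhang [13]. These equidistribution theorems assume independent digits and characteristic zero. The proof in [13] uses Bourgain's projection theorem, which over $\mathbb F_2((1/t))$ is obstructed by subfields. The subfield $\mathbb F_2((1/t^2))$ is also the cause of our threshold.

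Several ideas below are borrowed. Averaging over prefixes is Host's method [15], and the use of a second completion of the field follows [11]. Lemma 4 is an entropy form of the elementary ("subcritical") multislicing of Bénard and He [14]. Lemma 3(iii) is in the spirit of [17], and Lemma 5 uses an entropy form of small-set expansion in Ramanujan graphs [16]. The one deep result that we quote is Drinfeld's theorem [18].

Section II gives the definitions. Section III treats general stationary ergodic sources, and Section IV treats finite-state sources and examples. All proofs are in the appendix.

## II. Definitions

### 1) The main notations

Logarithms are binary, and $x_i^j=x_i\dots x_j$. The hypothesis $H_0$ says that the sample has the uniform distribution $\mu$. The alternative is a stationary ergodic measure $\nu$ on two-sided binary sequences, with entropy $h=h(\nu)$. The $\sigma$-field generated by $x_i$, $i\le n$, is $\mathcal F_n$. The p-value of a statistic $\tau$ is
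$$\pi_\tau(x_1^n)=\mu\{y_1^n:\tau(y_1^n)\ge\tau(x_1^n)\}.$$
A source is *finite-state* (hidden Markov) if $x_n$ is a function of the state $\omega_n$ of a stationary irreducible finite Markov chain. We use the standard properties of entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ [21].

### 2) The linear complexity tests

The linear complexity $L(y)$ of a word $y$ is the least order of a linear recurrence over $\mathbb F_2$ that generates $y$. Put $L_n=L(x_1^n)$ and $\Delta_n=2L_n-n$. The sequence $(L_n)$ is the *profile*.

A *jump* of height $i\ge1$ occurs at time $n$ if $L_n-L_{n-1}=i$. The successive heights $i_1,i_2,\dots$ are the degrees of the partial quotients of $\sum x_jt^{-j}$, and the $j$th jump occurs at time $2(i_1+\dots+i_{j-1})+i_j$. Under $H_0$ the heights are independent and equal $i$ with probability $2^{-i}$ [7].

The NIST test [2] is a function of
$$\mathbf L_{n,N}=\big(L(x_1^n),\,L(x_{n+1}^{2n}),\dots,L(x_{(N-1)n+1}^{Nn})\big).$$
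TestU01 [3] examines the number $J_n$ of jumps up to time $n$ and their heights. Accordingly, let $\tau_1=|J_n-n/4|/\sqrt n$. Let $\tau_2$ be the $\chi^2$ statistic of the heights, grouped into a fixed number $K\ge3$ of classes $1,\dots,K-1,\ {\ge}K$.

### 3) Predictable parity checks

Let $V_q\subset\mathbb F_2^q$ be the affine hull of the words $w$ with $\nu(x_1^q=w\mid\mathcal F_0)>0$. Then $q-\dim V_q$ is the number of independent parity checks on the next $q$ bits whose values are certain given the past. Define
$$\sigma(\nu)=\sup_{q\ge1}\ \frac1q\,E\dim V_q .$$

**Proposition 1.** *Always $\sigma(\nu)\ge h$, and $\sigma(\nu)>0$ implies $h>0$. If $h>0$ and $\bigcap_n\mathcal F_n$ is trivial, then $\sigma(\nu)=1$.*

Thus $\sigma=1$ for every finite-state source with an aperiodic chain and $h>0$. Taking $q=1$ shows that $\sigma=1$ also for any ergodic source whose bits are flipped independently with a probability in $(0,1)$.

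## III. Asymptotic behaviour of the linear complexity profile

**Theorem 1.** *Let $\nu$ be stationary ergodic with $\sigma(\nu)>1/2$, and fix $s$ and $N$. For each of the vectors $(L_{n-s},\dots,L_n)$ and $\mathbf L_{n,N}$, the total variation distance between its distributions under $\nu$ and under $\mu$ tends to $0$ as $n\to\infty$.*

So the power of any test based on these vectors exceeds its size by $o(1)$. The next theorem concerns a single sample and evaluates the criterion of [1].

**Theorem 2.** *Let $\nu$ be stationary ergodic with $\sigma(\nu)>1/2$. For every bounded function $\varphi$ on $\mathbb Z^{s+1}$, with probability 1, the averages $\frac1n\sum_{i=1}^n\varphi(\Delta_i,\dots,\Delta_{i+s})$ converge to the same constant as under $H_0$. In particular, with probability 1, $J_n/n\to1/4$ and*
$$\lim_{n\to\infty}-\frac1n\log\pi_\tau(x_1^n)=0\qquad\text{for }\tau=\tau_1,\tau_2 .$$

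## IV. The power of the tests for finite-state generators

**Theorem 3.** *Let $\nu$ be a finite-state source with $\sigma(\nu)>1/2$. There are $c,C>0$ such that, for all $n$ and $N$, the total variation distance between the distributions under $\nu$ and under $\mu$ is*

- *at most $C2^{-cn}$ for $(L_n,\dots,L_{n+\lfloor cn\rfloor})$;*
- *at most $CN2^{-cn}$ for $\mathbf L_{n,N}$.*

*Moreover, $\tau_1$ and $\tau_2$ have the same limit distributions under $\nu$ as under $H_0$. Hence the power of the corresponding tests of asymptotic level $\alpha$ tends to $\alpha$.*

Two examples illustrate the theorems. First, let the bits be independent with $\nu(1)=10^{-6}$. The optimal p-value exponent exceeds $0.9999$. Nevertheless, as the block length $n$ grows, the NIST test fails to detect this source even with $2^{cn/2}$ blocks.

Second, let every other bit be $0$ and the remaining bits be fair, with a random phase. This is a finite-state source with $h=\sigma=1/2$. The series $\sum x_jt^{-j}$ lies in $\mathbb F_2((t^{-2}))$ or in $t\,\mathbb F_2((t^{-2}))$. Each of these sets is preserved by inversion and by removal of the polynomial part, so all jump heights in a sample have the same parity. Jumps of heights 1 and 2 never occur together, and the test $\tau_2$ is consistent. The conclusions of all three theorems fail, so **the threshold $1/2$ is sharp**, both for $\sigma$ and for $h$.

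Our constants come from a compactness argument, so we make no numerical claim for the block lengths recommended in [2]. We also do not classify the sources with $\sigma\le1/2$.

## V. Appendix

*Proof of Proposition 1.* We have $qh=H(x_1^q\mid\mathcal F_0)\le E\dim V_q$. If $h=0$, the past determines the future and $V_q$ is a point.

Let $E_j=\{0<\nu(x_j=1\mid\mathcal F_{j-1})<1\}$. If $\nu(E_j\mid\mathcal F_0)>0$, then two possible continuations first differ at position $j$. Hence $\dim V_q$ is at least the number of such $j\le q$. The variable $\nu(E_j\mid\mathcal F_0)$ has the law of $\nu(E_0\mid\mathcal F_{-j})$. When the tail is trivial and $h>0$, this tends to $\nu(E_0)>0$. ∎

From now on $\sigma=\sigma(\nu)>1/2$, and so $h>0$. The letters $c,C$ denote positive constants that may change from line to line.

### A. The homogeneous space

Put
$$G_\infty=SL_2(\mathbb F_2((1/t))),\qquad G_0=SL_2(\mathbb F_2((t))),\qquad \Gamma=SL_2(\mathbb F_2[t,1/t]).$$
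The space $X=\Gamma\backslash(G_\infty\times G_0)$ has an invariant probability measure $m$. We write $pg$ for the right action of $G_\infty$ and $p*g$ for that of $G_0$.

Let $O=\mathbb F_2[[1/t]]$, $\mathcal K=SL_2(O)$ and $\mathcal U=SL_2(\mathbb F_2[[t]])$. Let $\mathcal K(s)$ and $\mathcal U(k)$ be the kernels of reduction modulo $t^{-s}$ and $t^k$. Their indices are at most $8^s$ and $8^k$. A *cell of level $k$* is an orbit of $\mathcal K\times\mathcal U(k)$, where $\mathcal U(0)=\mathcal U$.

We quote two facts.

**Reduction theory** [20, Ch. II]. The quotient $X/\mathcal U$ is $SL_2(\mathbb F_2[t])\backslash G_\infty$, the space of lattices $\mathbb F_2[t]^2g$. The cells of level 0 are represented by $\mathrm{diag}(t^j,t^{-j})$, $j\ge0$, and have measure between $4^{-j}/2$ and $2\cdot4^{-j}$. Write $\delta(p)=j$ on the $j$th cell. Then $m\{\delta>R\}\le C4^{-R}$, and the cell of level $k$ containing $p$ has measure at least $2^{-3k-2\delta(p)-1}$.

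**The Ramanujan bound** [18], [19]. Let $f,f'\in L^2(X)$ be $\mathcal K$-invariant, and let the largest entry of $g\in G_\infty$ have absolute value $2^{d/2}$. Then
$$\Big|\int f(pg)f'(p)\,dm-\int f\,dm\int f'\,dm\Big|\le(d+1)2^{-d/2}\|f\|_2\|f'\|_2. \tag{1}$$
By the symmetry $t\leftrightarrow1/t$, the same holds for $G_0$ and $\mathcal U$. In graph terms, the quotients of the 3-regular tree by congruence subgroups of $SL_2(\mathbb F_2[t])$ have spectrum in $[-2\sqrt2,2\sqrt2]$ apart from $\pm3$, and (1) is the resulting bound for averaging over spheres of radius $d$.

For a word $y$ of even length $n$, put
$$\xi(y)=\sum_i y_it^{-i},\qquad u_y=\begin{pmatrix}1&\xi(y)\\0&1\end{pmatrix},\qquad a_n=\begin{pmatrix}t^{-n/2}&0\\0&t^{n/2}\end{pmatrix},\qquad g_y=u_ya_n,$$
and $p(y)=\Gamma(g_y,1)$. Since $g_y\in\Gamma$ and $g_{yz}=g_yg_z$,
$$p(yz)=p(y)g_z,\qquad p(wy)=p(y)*g_w^{-1}. \tag{2}$$
For $i\ge0$, let $\lambda_i(p)$ be the least value of $\deg v_1$ over the vectors $(v_1,v_2)$ of the lattice of $p$ with $\deg v_2<\deg v_1+i$. The minimum exists because the lattice is discrete and cocompact.

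**Lemma 1.** *For $|y|=n$ even and $0\le i\le n$, we have $L(y_1^{n-i})=n/2+\lambda_i(p(y))$. The functions $\lambda_0,\dots,\lambda_{s-1}$ are invariant under $\mathcal K(s)\times\mathcal U$.*

*Proof.* The lattice vectors are $(\phi t^{-n/2},(\phi\xi(y)+\psi)t^{n/2})$ with $\phi,\psi\in\mathbb F_2[t]$. The condition reads $\deg(\phi\xi(y)+\psi)<\deg\phi-(n-i)$. It holds for some $\psi$ exactly when the recurrence with characteristic polynomial $\phi$ generates $y_1^{n-i}$.

If $i<s$, an element of $\mathcal K(s)$ changes the coordinates of an admissible vector by terms of degree less than $\deg v_1$. It therefore preserves admissibility and $\deg v_1$. ∎

An *observable of order $s$* is a function $f:X\to[-1,1]$ of mean zero that is invariant under $\mathcal K(s)\times\mathcal U$. Any $[0,1]$-valued function of $\lambda_0,\dots,\lambda_{s-1}$, minus its mean, is an observable.

For a word $w$ of even length $k$, put $f_w(p)=f(p*g_w^{-1})$. By (2), $f(p(wy))=f_w(p(y))$. Also $f_w$ is $\mathcal U(k)$-invariant, since $g_w\mathcal U(k)g_w^{-1}\subset\mathcal U$.

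**Lemma 2.** *Let $F=\sum_{|w|=k}c_wf_w$ with real $c_w$. Given $r$, let $F^*(p)$ be the maximum of $|F(p\kappa g_z)|$ over $\kappa\in\mathcal K$ and words $z$ of even length less than $r$. Then $F^*$ is constant on cells of level $k$, and*
$$m\{F^*>\epsilon\}\le C(r)\,8^s(k+1)^2\epsilon^{-2}\sum_wc_w^2 .$$

*Proof.* Suppose $w$ and $w'$ last differ at position $j$. Then $g_{w'}g_w^{-1}=u_{w+w'}$ has largest entry of absolute value $2^j$ in $\mathbb F_2((t))$. By (1), $|\langle f_w,f_{w'}\rangle|\le(2j+1)2^{-j}$. For given $w$ there are $2^{j-1}$ such $w'$. So the absolute row sums of the Gram matrix are at most $(k+1)^2$, and $\|F\|_2^2\le(k+1)^2\sum c_w^2$.

The elements $\kappa g_z$ lie in at most $C(r)8^s$ cosets $g\mathcal K(s)$. Hence $\|F^*\|_2^2\le C(r)8^s\|F\|_2^2$, and Chebyshev's inequality applies. ∎

### B. One block of bits lowers the divergence

Fix a level $k$. No constant in this subsection depends on it. Let $P$ be a random point of $X$ with finitely many values. For a compact open subgroup $\mathcal H\subset G_\infty$, let $[P]_{\mathcal H}$ be the orbit of $P$ under $\mathcal H\times\mathcal U(k)$. Put
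$$D_{\mathcal H}(P)=\sum_{\text{orbits }S}\Pr(P\in S)\log\frac{\Pr(P\in S)}{m(S)},\qquad D=D_{\mathcal K}.$$
Write $D_{\mathcal H}(P\mid Z)$ for the average of this quantity over the conditional laws given $Z$. The following properties hold.

- **(D1)** If $\mathcal H'\subset\mathcal H$, then $D_{\mathcal H}\le D_{\mathcal H'}\le D_{\mathcal H}+\log[\mathcal H:\mathcal H']$.
- **(D2)** $D_{\mathcal H}(Pg)=D_{g\mathcal Hg^{-1}}(P)$.
- **(D3)** $D_{\mathcal H}(P\mid Z)=D_{\mathcal H}(P)+I([P]_{\mathcal H};Z)$.
- **(D4)** If $\Theta\ge0$ is constant on the orbits, then $E\log\Theta(P)\le D_{\mathcal H}(P)+\log\int\Theta\,dm$.
- **(D5)** If $\mathcal H_1\mathcal H_2$ is a group, then $D_{\mathcal H_1}+D_{\mathcal H_2}\le D_{\mathcal H_1\cap\mathcal H_2}+D_{\mathcal H_1\mathcal H_2}$.

The first four are standard. For (D5), let $\rho_1,\rho_2,\rho_{12}$ be the densities of the orbits of $P$ for $\mathcal H_1,\mathcal H_2,\mathcal H_1\mathcal H_2$. Averaging $\rho_2$ over $\mathcal H_1$ gives $\rho_{12}$. Thus $\Theta=\rho_1\rho_2/\rho_{12}$ has integral 1, and (D4) applies.

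A word $z$ of length $r$ is *$\eta$-typical* if every word $w$ with $|w|\le1/\eta$ has frequency in $z$ within $\eta$ of $\nu(w)$. A random pair $(P,z)$, with $|z|=r$ even, is *$\eta$-regular* if
$$\Pr(z\text{ is }\eta\text{-typical})\ge1-\eta,\qquad H(z\mid P)\ge(h-\eta)r .$$
A *regular sequence* is a sequence of such pairs with $\eta\to0$ and $r\to\infty$.

Let $z'$ be a conditionally independent copy of $z$ given $P$. Let $j^*$ be the first position where $z$ and $z'$ differ, with $j^*=r$ if $z=z'$.

**Lemma 3.** *Along a regular sequence:*

*(i) $I(P;z)=o(r)$.*

*(ii) $Ej^*=o(r)$.*

*(iii) If $Y\in\mathbb F_2^r$ and $Z$ satisfy $I(z;Z,Y)=o(r)$ and $I(z;Z,Y+z)=o(r)$, then $H(Y+z\mid Z)\ge\sigma r-o(r)$.*

*Proof.* The law of $z$ seen from a uniformly random position tends to $\nu$. Now condition on an event $E$ and restrict the position to an interval $T$, with $\Pr(E)$ and $|T|/r$ bounded below. Any limit law is stationary and at most a multiple of $\nu$, so by ergodicity it equals $\nu$. Bounding the entropy by a sum over long subwords gives
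$$\Pr(E)H(z_T\mid E)\le\Pr(E)\,h|T|+o(r). \tag{3}$$
This holds uniformly in $E$ and $T$, being trivial when $\Pr(E)|T|=o(r)$. In particular $H(z)=hr+o(r)$, which proves (i).

For (ii), let $E$ be the event that the prefix of length $\lfloor\epsilon r\rfloor$ has conditional probability at least $\epsilon$ given $P$. Given $P$ and $E$, this prefix has at most $1/\epsilon$ values. Apply (3) to the suffix on $E$ and to the whole word off $E$. This gives
$$H(z\mid P)\le hr-\epsilon hr\Pr(E)+o(r).$$
Hence $\Pr(E)\to0$. Finally, $\Pr(j^*>\epsilon r)\le\Pr(E)+\epsilon$.

For (iii), fix $q$, and let $i$ be uniform on $\{1,\dots,r-q+1\}$ and independent of everything else. A bar denotes the subword of length $q$ starting at $i$. Let $\chi$ be the conditional law of $\bar z$ given $(i,z_1^{i-1})$. Let $\rho$ be that of $(\bar Y,\bar z)$ given $(i,Z,Y_1^{i-1},z_1^{i-1})$, with first marginal $\rho_1$.

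The chain rule, applied for each residue of $i$ modulo $q$, gives
$$E\,\mathrm{KL}(\rho\,\|\,\rho_1\otimes\chi)\le\frac{q\,I(z;Z,Y)}{r-q+1}=o(1).$$
The same estimate holds for the pair $(\bar Y+\bar z,\bar z)$, since the conditioning is unchanged when $Y$ is replaced by $Y+z$.

Next, $\chi$ converges in law to $\nu(x_1^q\in\cdot\mid\mathcal F_0)$. Indeed, let $\chi_M$ be the law of $\bar z$ given only the $M$ preceding letters. It converges in law to $\nu(x_1^q\in\cdot\mid x_{1-M}^0)$. Since $H(z)=hr+o(r)$,
$$E\,\mathrm{KL}(\chi\,\|\,\chi_M)\to H(x_1^q\mid x_{1-M}^0)-qh .$$
Let $M\to\infty$, and use Pinsker's inequality and martingale convergence.

Take any subsequential limit in law of $(\rho,\chi)$. Almost surely, under the limiting $\rho$, the word $\bar z$ has law $\chi$ and is independent both of $\bar Y$ and of $\bar Y+\bar z$. So the law of $\bar Y+\bar z$ equals that of $\bar Y+w$ for every $w$ in the support of $\chi$. It is therefore invariant under all differences of such words, and its entropy is at least the dimension of their affine hull. By the chain rule,
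$$\liminf\ \frac qr\,H(Y+z\mid Z)\ge E\dim V_q .$$
Take the supremum over $q$. ∎

Let $b=r(r+1)$. For $0\le i\le r+1$, let $\mathcal N_i$ consist of the matrices in $\mathcal K(b)$ whose off-diagonal entries lie in $t^{-b-ir}O$. Put
$$\Phi=\frac1r\sum_{i=1}^rD_{\mathcal N_i},\qquad \mathcal I=I\big(z;[Pu_z]_{\mathcal K(r+1)}\big).$$

**Lemma 4.** *For any pair $(P,z)$ with $|z|=r$ even,*
$$\Phi(Pg_z)\le\Phi(P)-\mathcal I+2I(P;z)+Ej^*+1 .$$
*Also, $D(Pg_z)\le D(P)+3r$ and $\Phi(Pg_z)\le\Phi(P)+3r$.*

*Proof.* The off-diagonal entries $(e_{12},e_{21})$, taken modulo $t^{-2b}$, define a homomorphism from $\mathcal K(b)$ onto the abelian group $(t^{-b}O/t^{-2b}O)^2$. The determinant condition and characteristic 2 give $e_{11}\equiv e_{22}\pmod{t^{-2b}}$. Hence conjugation by $u_z$ acts as
$$(e_{12},e_{21})\mapsto(e_{12}+\xi(z)^2e_{21},\ e_{21}).$$
Conjugation by $a_r$ multiplies $e_{12}$ by $t^{-r}$ and $e_{21}$ by $t^r$. So, for $1\le i\le r$, the group $\mathcal A_z=g_z\mathcal N_ig_z^{-1}$ is
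$$\big\{e\in\mathcal K(b):\ e_{21}\in t^{-b-(i-1)r}O,\ \ e_{12}+\xi(z)^2e_{21}\in t^{-b-(i+1)r}O\big\}.$$

It lies between $\mathcal N_{i+1}$ and $\mathcal N_{i-1}$, with both indices equal to $4^r$. The quotient $\mathcal N_{i-1}/\mathcal N_{i+1}$ is abelian, so $\mathcal A_z\mathcal A_{z'}$ is a group. If $z\ne z'$, then $\xi(z)^2-\xi(z')^2$ has degree $-2j^*$. In all cases, therefore,
$$[\mathcal A_z\cap\mathcal A_{z'}:\mathcal N_{i+1}]=[\mathcal N_{i-1}:\mathcal A_z\mathcal A_{z'}]=4^{j^*}.$$
By (D1)–(D3) and (D5),
$$\begin{aligned}2D_{\mathcal N_i}(Pg_z\mid z)&\le D_{\mathcal A_z}(P\mid z,z')+D_{\mathcal A_{z'}}(P\mid z,z')\\&\le D_{\mathcal N_{i+1}}(P)+D_{\mathcal N_{i-1}}(P)+2I(P;z,z')+2Ej^*.\end{aligned}$$
Conditional independence gives $I(P;z,z')\le2I(P;z)$.

Since $a_r\mathcal N_ia_r^{-1}\subset\mathcal K(r+1)$, the orbit $[Pg_z]_{\mathcal N_i}$ determines $[Pu_z]_{\mathcal K(r+1)}$. Thus (D3) gives $D_{\mathcal N_i}(Pg_z\mid z)\ge D_{\mathcal N_i}(Pg_z)+\mathcal I$. Now average over $i$. The second differences of $D_{\mathcal N_i}(P)$ telescope, and the first differences lie in $[0,2r]$. This proves the first claim.

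For $\mathcal H=\mathcal K$ or $\mathcal N_i$, the index of $\mathcal H\cap g_z\mathcal Hg_z^{-1}$ in $\mathcal H$ is at most $4^r$. Hence
$$D_{\mathcal H}(Pg_z)\le D_{g_z\mathcal Hg_z^{-1}}(P\mid z)\le D_{\mathcal H}(P\mid z)+2r\le D_{\mathcal H}(P)+3r.\qquad∎$$

Call $P$ *concentrated* if it takes its values in a union of cells of total measure at most $2^{-r}$.

**Lemma 5.** *There are $\eta\in(0,h)$, $\theta\in(0,1)$ and $r_0$ such that, for every even $r\ge r_0$, the functional $\Psi=\theta D+(1-\theta)\Phi$ satisfies*
$$\Psi(Pg_z)\le\Psi(P)-\eta r$$
*whenever $(P,z)$ is $\eta$-regular and $P$ is concentrated.*

*Proof.* Consider first a regular sequence with $P$ concentrated and $\mathcal I=o(r)$. We claim that
$$D(Pg_z)\le D(P)-(2\sigma-1)r+o(r). \tag{4}$$

Let $\mathcal H=\mathcal K\cap a_r\mathcal Ka_r^{-1}=\{e\in\mathcal K:e_{12}\in t^{-r}O\}$. It has index $3\cdot2^{r-1}$ in $\mathcal K$. Let $\rho$ and $\rho'$ be the densities of the cells of $P$ and of $Pg_z$, and put $\Theta(p)=\sqrt{\rho(p)\rho'(pa_r)}$. Concentration gives $\int\sqrt\rho\,dm\le2^{-r/2}$. So (1) yields $\int\Theta\,dm\le(r+2)2^{-r/2}$. The points $P$ and $Pu_z$ lie in the same cell, and (D4) applied to $Pu_z$ gives
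$$\tfrac12D(P)+\tfrac12D(Pg_z)\le D_{\mathcal H}(Pu_z)-\tfrac r2+\log(r+2). \tag{5}$$

To bound $D_{\mathcal H}(Pu_z)$, choose a base point $p_v$ in each cell $v$. Let $v$ be the cell of $P$. Given $(P,z)$, choose $\kappa$ uniformly among the elements of the finite group $\mathcal K/\mathcal K(r+1)$ that carry $[p_v]_{\mathcal K(r+1)}$ to $[P]_{\mathcal K(r+1)}$. The elements $u_Y$, $Y\in\mathbb F_2^r$, form a subgroup isomorphic to $\mathbb F_2^r$. Write $\kappa=\kappa_0u_Y$ with $\kappa_0$ in a fixed transversal, and put $Z=(v,\kappa_0)$.

The pair $(Z,Y)$ is obtained from $[P]_{\mathcal K(r+1)}$ by a channel that does not depend on $z$. The pair $(Z,Y+z)$ is obtained from $[Pu_z]_{\mathcal K(r+1)}$ by the same channel. Hence
$$I(z;Z,Y)\le I(z;P)=o(r),\qquad I(z;Z,Y+z)\le\mathcal I=o(r).$$
Lemma 3 gives $H(Y+z\mid Z)\ge\sigma r-o(r)$.

Given $Z$, the coset $\kappa u_z\mathcal H$ determines all but the last letter of $Y+z$. The map $\kappa'\mathcal H\mapsto[p_v\kappa']_{\mathcal H}$ sends the uniform law on $\mathcal K/\mathcal H$ to the normalized measure $m$ on the cell. The chain rule and data processing therefore give
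$$D_{\mathcal H}(Pu_z)-D(P)\le\log[\mathcal K:\mathcal H]-H(\kappa u_z\mathcal H\mid v)\le(1-\sigma)r+o(r).$$
Together with (5), this proves (4).

It follows from (4), by contradiction, that some $\eta_1\in(0,1)$ has the following property. If $r$ is large, $(P,z)$ is $\eta_1$-regular, $P$ is concentrated and $\mathcal I\le\eta_1r$, then $D(Pg_z)\le D(P)-(\sigma-\frac12)r$.

Put $\theta=\eta_1/8$. Along any regular sequence with $P$ concentrated, Lemmas 3 and 4 bound the increment of $\Psi$ by
$$\begin{cases}-\theta(\sigma-\frac12)r+o(r)&\text{if }\mathcal I\le\eta_1r,\\[2pt] 3\theta r-(1-\theta)\eta_1r+o(r)\le-\eta_1r/2+o(r)&\text{otherwise.}\end{cases}$$
The lemma follows for sufficiently small $\eta$ and large $r_0$. ∎

### C. Small sets are rarely visited

Fix $\eta$ and $\theta$ from Lemma 5, put $\gamma=\eta^2/24$, and let $r\ge r_0$ be even. Let $Q$ be any law of blocks $z_1,\dots,z_N$ of length $r$. Call $z_j$ *bad for $Q$* if it is not $\eta$-typical or if
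$$Q(z_j\mid z_1\dots z_{j-1})>2^{-(h-\eta/3)r}.$$
Define
$$A_N=\max_{0\le i\le N}\big(\text{number of bad blocks among the last }i\ -\ \gamma i\big).$$

**Lemma 6.** *There are $c,C$, depending only on $\nu$ and $r$, with the following property. Let $B$ be a union of cells of level $k$, let $p\in X$, and let $N\ge C(k+\delta(p)+1)$. Then, for all $R\ge0$,*
$$Q\{p\,g_{z_1\dots z_N}\in B,\ A_N\le R\}\le2^{C(R+1)}m(B)^c .$$

*Proof.* Put $P_j=p\,g_{z_1\dots z_j}$. Let $S_j$ be the union of the cells $v$ with $Q(P_j\in v)>2^rm(v)$, so that $m(S_j)\le2^{-r}$. Split the event in question into parts $E_0,\dots,E_N$. On $E_i$, the last $j$ with $P_j\notin S_j$ or $j=0$ equals $N-i$.

Fix $i$ with $q_i=Q(E_i)>0$, and work under $Q_i=Q(\cdot\mid E_i)$. Then $D(P_N)\ge\log(1/m(B))$. Also
$$D(P_{N-i})\le r+\log(1/q_i)+\eta ri/4 .$$
For $i<N$ this follows from $P_{N-i}\notin S_{N-i}$. For $i=N$ it follows from $D(p)\le3k+2\delta(p)+1$ and the assumption on $N$.

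Let $b_j$ be the $Q_i$-probability that $z_j$ is bad for $Q$. Let $K_j\ge0$ be the conditional divergence of $Q_i$ from $Q$ at block $j$. Then
$$\sum_{j>N-i}b_j\le\gamma i+R,\qquad \sum_jK_j=\log(1/q_i),$$
and
$$H(z_j\mid P_{j-1})\ge H(z_j\mid z_1\dots z_{j-1})\ge(h-\eta/3-b_j)r-K_j .$$
So $(P_{j-1},z_j)$ is $\eta$-regular if $b_j\le\eta/3$ and $K_j\le\eta r/3$. Moreover, $P_{j-1}$ is concentrated for $j>N-i+1$. Thus Lemma 5 applies to all of the last $i$ steps except at most
$$1+\frac3\eta(\gamma i+R)+\frac3{\eta r}\log\frac1{q_i}$$
of them. At an exceptional step, $\Psi$ grows by at most $3r\le4r-\eta r$.

By (D1), $D\le\Psi\le D+C$. Summing the increments and using $12\gamma/\eta=\eta/2$, we obtain
$$\log\frac1{m(B)}\le C(R+1)-\frac{\eta ri}4+\Big(1+\frac{12}\eta\Big)\log\frac1{q_i}.$$
Solve for $q_i$ and sum the resulting geometric series. ∎

Call a block $x_{n+1}^{n+r}$ of the source *poor* if it is not $\eta$-typical or if
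$$\nu(x_{n+1}^{n+r}\mid\mathcal F_n)>2^{-1-(h-\eta/3)r}.$$
Let $A_n^*$ be the supremum over $i\ge0$ of the number of poor blocks among the $i$ consecutive blocks ending at $n$, minus $\gamma i/2$. This is a stationary sequence. Write $A^*=A_0^*$.

For a finite-state source, let $1/C_0$ be the least stationary probability of a state. Conditioning on one state multiplies probabilities by at most $C_0$.

**Lemma 7.** *For all large $r$, $A^*<\infty$ almost surely. For a finite-state source, moreover, $\nu(A^*>R)\le C2^{-cR}$.*

*Proof.* The quantity $-\log\nu(x_{n+1}^{n+r}\mid\mathcal F_n)$ is a sum of $r$ consecutive terms of a stationary ergodic sequence with mean $h$. By the ergodic theorem in both directions, there is an almost surely finite $r(x)$ such that no block of length at least $r(x)$ containing position 0 is poor.

Take $r$ with $\nu\{r(x)>r\}\le\gamma/4$. Every position of a poor block is a visit of the shifted sequence to this event. So the upper frequency of poor blocks among consecutive blocks is at most $\gamma/4$, and $A^*<\infty$.

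For a finite-state source, a poor block $z$ is atypical or satisfies $C_0\nu(z)>2^{-1-(h-\eta/3)r}$. By the ergodic and Shannon–McMillan theorems, for large $r$ this has probability at most $\gamma/4$ given all earlier states. The number of poor blocks among $i$ is then dominated by a binomial variable with parameters $(i,\gamma/4)$. Apply Hoeffding's inequality and sum over $i$. ∎

From now on $r$ is fixed as in Lemma 7.

**Lemma 8.** *Let $k\ge2$ and $M\ge k+C$ be even, and let $N\ge Ck$. Let $B$ be a union of cells of level $k$, depending on $x_{k+1}^M$, with $m(B)\le\beta$. Then*
$$\nu\{p(x_{k+1}^{M+Nr})\in B\}\le2\nu(A^*>R)+2^{C(R+1)}(\beta^c+2^{-ck}).$$

*Proof.* If $Q$ is the law of the blocks after time $n$ given $\mathcal F_n$, then bad blocks are poor. Hence $A_N\le A^*_{n+Nr}$.

Let $j$ be the remainder of $M-k$ modulo $r$. Apply Lemma 6 at level 0 to the set $\{\delta>k\}$, starting at time $k+j$ from $p(x_{k+1}^{k+j})$. There are finitely many such starting points. We obtain
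$$\nu\{\delta(p(x_{k+1}^M))>k\}\le\nu(A^*>R)+2^{C(R+1)}2^{-ck}.$$
Outside this event, apply Lemma 6 at level $k$, starting at time $M$ from $p(x_{k+1}^M)$. ∎

### D. Proofs of the theorems

*Proof of Theorem 1.* Let $f$ be an observable. We show that, along even $\ell$ and $M$,
$$\lim_{\ell\to\infty}\limsup_{M\to\infty}E\big|E[f(p(x_1^{M+\ell}))\mid\mathcal F_M]\big|=0. \tag{6}$$
For fixed $\ell$, the conditional laws of $x_{M+1}^{M+\ell}$ given $\mathcal F_M$ and given $x_1^M$ merge in mean as $M\to\infty$, by martingale convergence. It therefore suffices to bound $E[\zeta f(p(x_1^{M+\ell}))]$ uniformly over functions $\zeta=\zeta(x_1^M)$ with $|\zeta|\le1$.

Fix an even $k$ and write $y=x_{k+1}^M$. The expectation equals
$$E\sum_{|w|=k}\nu(w\mid x_{k+1}^\infty)\,\zeta(wy)\,f_w(p(x_{k+1}^{M+\ell})).$$
Replacing $\nu(w\mid x_{k+1}^\infty)$ by $\nu(w\mid y)$ costs $o(1)$ as $M\to\infty$. By the ergodic theorem,
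$$-\log\nu(x_1^k\mid x_{k+1}^\infty)=hk+o(k)\quad\text{almost surely}. \tag{7}$$
So dropping the terms with $\nu(w\mid y)>2^{-hk/2}$ costs an amount whose limit superior in $M$ tends to 0 as $k\to\infty$.

What remains is $E\,F_y(p(x_{k+1}^{M+\ell}))$, where $F_y=\sum c_wf_w$ has coefficients depending only on $y$, and
$$\sum|c_w|\le1,\qquad\sum c_w^2\le2^{-hk/2}.$$
By Lemma 2, the set $B=\{F_y^*>\epsilon\}$ has measure at most some $\beta_k$, with $\beta_k\to0$. With $N=\lfloor\ell/r\rfloor$, Lemma 8 gives
$$E\big|F_y(p(x_{k+1}^{M+\ell}))\big|\le\epsilon+2\nu(A^*>R)+2^{C(R+1)}(\beta_k^c+2^{-ck})$$
for large $\ell$ and $M$. Choose $\epsilon$ small, then $R$ large, then $k$ large. This proves (6).

By (6) and Scheffé's lemma, the conditional law of $(\lambda_0,\dots,\lambda_{s+1})(p(x_1^n))$ given $\mathcal F_0$ converges in mean total variation, along even $n$, to the law of this vector under $m$. The same holds for $\mu$, since $\sigma(\mu)=1$. Lemma 1, applied at time $n$ or $n+1$, gives the first assertion. The second follows by stationarity, conditioning each of the $N$ blocks on all earlier bits. ∎

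*Proof of Theorem 2.* We show that, for any observable $f$, the averages of $f(p(x_1^n))$ over even $n$ tend to 0 almost surely. By Lemma 1, applied for both $\nu$ and $\mu$, this gives the first assertion.

Fix $\epsilon>0$. For large $N$, let $k$ be the largest even integer not exceeding $N^{1/10}$. Put $y=x_{k+1}^{k+Nr}$ and $P_j=p(y_1^{jr})$. Let $W(y)$ be the set of $w\in\{0,1\}^k$ for which the average of $f_w(p(y_1^n))$ over even $n<Nr$ exceeds $3\epsilon$.

Choose $R$ with $r\,\nu(A^*>R)<\epsilon/2$. Let $T_N$ be the event that $A^*_{k+jr}>R$ for at most $\epsilon N/2$ indices $0\le j<N$. By the ergodic theorem, $T_N$ holds for all large $N$ almost surely.

Fix a set $W$ of $k^4$ words. Put $F=k^{-4}\sum_{w\in W}f_w$ and $B=\{F^*>\epsilon\}$. By Lemma 2, $m(B)=O(k^{-2})$. If $W\subset W(y)$, then $P_j\in B$ for at least $2\epsilon N$ indices $j<N$. Let $E=T_N\cap\{W\subset W(y)\}$, $Q_0=\nu(\cdot\mid\mathcal F_k)$ and $\epsilon'=\gamma\epsilon/16$. We claim that, for large $N$, uniformly in $W$ and in the past,
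$$Q_0(E)\le2^{-\epsilon'N}. \tag{8}$$

Suppose not, and put $Q=Q_0(\cdot\mid E)$. Call a block *inflated* if its conditional probability, given the preceding blocks, is more than twice as large under $Q$ as under $Q_0$. A block that is bad for $Q$ is poor or inflated.

The function $a\ln(a/b)-a+b$ is nonnegative, and it is at least $(\ln2-\frac12)a$ when $a>2b$. Hence the $Q$-expected number of inflated blocks is at most $4\,\mathrm{KL}(Q\|Q_0)\le4\epsilon'N$.

Consider the indices $j$ such that, for some $i$, more than $\gamma i/2$ of the $i$ blocks ending with block $j$ are inflated. By the one-sided maximal inequality, their expected number is at most $8\epsilon'N/\gamma=\epsilon N/2$. At every other index, $A_j\le A^*_{k+jr}$. Lemma 6, applied at each $j\ge C(k+1)$, now gives
$$2\epsilon N\le\sum_{j<N}Q(P_j\in B)\le O(k)+\epsilon N+N2^{C(R+1)}m(B)^c .$$
This is false for large $N$, which proves (8).

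There are at most $2^{k^5}\le2^{\sqrt N}$ sets $W$. By (8) and the Borel–Cantelli lemma, $|W(y)|<k^4$ for all large $N$ almost surely. Conditioning on $x_{k+1}^\infty$ shows that
$$\nu\big\{x_1^k\in W(y),\ |W(y)|<k^4,\ \nu(x_1^k\mid x_{k+1}^\infty)\le2^{-hk/2}\big\}\le k^42^{-hk/2},$$
which is summable in $N$. In view of (7), almost surely $x_1^k\notin W(y)$ for all large $N$. Since $k=o(N)$, the averages of $f(p(x_1^n))$ have limit superior at most $3\epsilon$. Let $\epsilon\to0$ and repeat the argument for $-f$.

It remains to bound the p-values. By the first assertion, $\tau_1=o(\sqrt n)$ and $\tau_2=o(n)$ almost surely under $\nu$. Under $\mu$, condition on the first $\lfloor\epsilon n\rfloor$ jumps having height 1. This event has probability $2^{-\lfloor\epsilon n\rfloor}$. Given it, with probability tending to 1, we have $\tau_1\ge c_\epsilon\sqrt n$ and $\tau_2\ge c_\epsilon n$ for some $c_\epsilon>0$. So both p-values are eventually at least $2^{-\epsilon n-1}$. ∎

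*Proof of Theorem 3.* We strengthen (6). For all even $M\ge0$ and $\ell$, and all observables of order $s\le c\ell$, we claim that
$$E\big|E[f(p(x_1^{M+\ell}))\mid\mathcal F_M]\big|\le C2^{-c\ell}. \tag{9}$$
Moving the conditioning time halfway to $M+\ell$ only increases the left side. So we may assume $M\ge\ell$, and also that $\ell$ is large. Let $k$ be an even integer within 2 of $c_1\ell$, where $c_1$ is a small constant, and put $y=x_{k+1}^M$.

We have $\nu(ww')\le C_0\nu(w)\nu(w')$. Also $\max_{|w|=k}\nu(w)\to0$, since an ergodic source of positive entropy has no atoms. Hence $\max_{|w|=k}\nu(w)\le C2^{-c_0k}$ for some $c_0>0$.

Let $\zeta$ be $\mathcal F_M$-measurable with $|\zeta|\le1$. By the Markov property,
$$E[\zeta f(p(x_1^{M+\ell}))]=E\sum_wc_wf_w(p(x_{k+1}^{M+\ell})),\qquad c_w=E\big[\zeta\,1\{x_1^k=w\}\mid y,\omega_M\big].$$
Here $\sum|c_w|\le1$. Conditioning further on $\omega_k$ shows that $|c_w|\le C_0\nu(w)$. Thus $\sum c_w^2\le C2^{-c_0k}$.

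For $F=\sum c_wf_w$, let $B$ be the union of the sets $\{F^*>2^{-c_0k/8}\}$ over the finitely many values of $\omega_M$. It depends only on $y$. If $s\le c_0k/24$, Lemma 2 gives $m(B)\le C2^{-c_0k/2}$. Apply Lemma 8 with $N=\lfloor\ell/r\rfloor$ and with $R$ a small multiple of $k$, and then use Lemma 7. This proves (9).

Inequality (9) holds for $\mu$ as well. Taking $M=0$ gives the bound for the window. It also gives, for each of the $n+1$ possible values $l$,
$$E\,|\nu(L_n=l\mid\mathcal F_0)-\mu(L_n=l)|\le C2^{-cn}.$$
Summing over $l$ and over the $N$ blocks, and decreasing $c$, gives the bound for $\mathbf L_{n,N}$.

For the limit distributions, let $n_1\le\dots\le n_d$, and let $\varphi_i$ be the indicator of a jump of a prescribed class at time $n_i$. We claim that
$$\Big|E_\nu\prod_{i\le d}\varphi_i-E_\mu\prod_{i\le d}\varphi_i\Big|\le C_d2^{-c_dn_1}. \tag{10}$$
Put $n_0=0$ and fix a small $c'>0$. Let $j$ be the least index with $n_d-n_j\le c'(n_j-n_{j-1})$. Such an index exists, since $j=d$ qualifies. For $i<j$ we have $n_d-n_{i-1}<(1+1/c')(n_d-n_i)$. It follows that $n_j-n_{j-1}\ge c'_dn_d$ for some $c'_d>0$.

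Apply (9) with $M$ and $M+\ell$ equal to $n_{j-1}$ and $n_d$ rounded up to even numbers. Under both $\nu$ and $\mu$, it replaces $\prod_{i\ge j}\varphi_i$ by the same constant in $[0,1]$, with an error exponentially small in $n_d$. Induction on $d$ proves (10).

Now count the jumps of each of the $K$ classes at times in $(n^{1/4},n]$. Subtract the $\mu$-means and divide by $\sqrt n$. By (10), each joint moment of this vector under $\nu$ differs by $o(1)$ from the same moment under $\mu$.

Under $\mu$, the heights can be represented as the gaps between ones in a fair coin sequence. Up to an error $O(n^{1/4})$, the counts are then sums of $\lfloor n/2\rfloor$ bounded, finitely dependent variables. So the normalized vector is asymptotically normal, with convergence of all moments. By the method of moments, it has the same limit under $\nu$.

The jumps before time $n^{1/4}$ are negligible. Up to terms tending to 0 in probability, $\tau_1$ and $\tau_2$ are continuous functions of the normalized vector. They therefore have the same limit laws under $\nu$ as under $H_0$, namely a half-normal law and a $\chi^2$ law. These laws are continuous, so the power tends to $\alpha$. ∎
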